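# Finiteness of the Maximum Allowable Delay Is Undecidable for Linear Systems with One Fast-Varying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract—Algorithms for delaying networks are commonly compared by their maximum allowable delay, which is estimated through linear matrix inequalities (LMIs). This paper investigates whether that quantity can be computed for $\dot x=Ax+Bx(t-d(t))$ with rational matrices and a single delay. When the rate of change of the delay is unrestricted, it is undecidable whether the maximum allowable delay is finite, already with 126 states. With variable dimension and binary data, distinguishing a value below one from an infinite value is NEXP-hard, which excludes polynomial-time algorithms unconditionally. Under any fixed positive bound on the delay derivative, approximation within a factor exponential in the dimension is NP-hard. Finally, for unrestricted rates, it is undecidable whether small consensus gains let a proportional-integral distributed optimization scheme tolerate arbitrarily large delays, even with scalar quadratic costs.**

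Keywords: Time-varying delay; Maximum allowable delay; Undecidability; Linear matrix inequality; Distributed optimization.

## I. Introduction

In distributed optimization, agents minimize a sum of local costs using information that arrives late. The largest delay under which they still converge is therefore a basic measure of an algorithm. Yang, Liu and Wang [1] bounded it from below by LMIs. Rahimi [2] modified their scheme by evaluating each gradient at a weighted combination of current and delayed states, and compared the bound certified by LMIs with the actual delay tolerance.

The gap between these two numbers has motivated much work on linear systems with one time-varying delay. It has been reduced by integral quadratic constraints [3], the reciprocally convex inequality [4] and Wirtinger's inequality [5]. New criteria, also in discrete time, are still ranked by the bounds they certify [6]. All these conditions are sufficient only. It is natural to ask whether some test can close the gap, or at least guarantee a fixed fraction of the true value.

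For one constant delay, the margin follows from eigenvalue computations [7]. In [8], robust stability was proved NP-hard when there are many independent constant delays. For switched systems, stability is NP-hard in continuous time [9], and boundedness is undecidable in discrete time [10]. In [11], the existence of a common invariant cone for finitely many matrices was proved undecidable and was related to the $L_1$ spectral radius. These results do not cover one time-varying delay, where the matrices are fixed and only the time at which the past is read can be chosen. To the best of our knowledge, even NP-hardness has not been established in that case.

In this paper, a system is constructed whose maximum allowable delay is polynomially related to the length of a shortest solution of Post's correspondence problem. The contributions are as follows:

1. For delays of unrestricted rate, finiteness of the maximum allowable delay is undecidable in a fixed dimension. Hence every sound LMI test of fixed size misses an infinite margin on some system.
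2. For the same delays, with variable dimension and binary data, distinguishing a margin below one from an infinite margin is NEXP-hard.
3. Under the constraint $\dot d\le\varpi$ used in [2], the margin of an $n$-state linear system is NP-hard to approximate within any factor below $2^n$, for every fixed $\varpi>0$.
4. For delays of unrestricted rate, undecidability extends to the small-gain behavior of the algorithm of [2] itself.

Three ideas are borrowed: the encoding of words by matrices [12], a rank-one reset as in [10], and the use of sign cancellation to separate an $L_1$ growth rate from the growth rate of a mean [11]. The new steps are their realization by a single delay and the two-sided estimate of the resulting margin.

Section II formulates the problem, and Section III states the results. Sections IV and V give consequences and examples. Section VI concludes, and the proofs are in the appendix.

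## II. Problem Statement and Preliminaries

Consider $\Lambda$ agents with scalar decisions $x_i$, costs $f_i$ and graph Laplacian $L$. The algorithm of [2] is

$$
\begin{aligned}
\dot z_i&=\gamma\,[Lx(t-d(t))]_i,\\
\dot x_i&=-\alpha\nabla f_i\Big(w_a^ix_i+\sum_{j\ne i}w_n^{ij}x_j(t-d(t))\Big)-z_i-\beta\,[Lx(t-d(t))]_i,
\end{aligned}\tag{1}
$$

where $\sum_i z_i(0)=0$ and $w_a^i+\sum_{j\ne i}w_n^{ij}=1$. The weights may be negative. For strongly convex quadratic costs, the error dynamics on $\sum_i z_i=0$ have the form

$$\dot x(t)=Ax(t)+Bx(t-d(t)),\qquad x(t)\in\mathbb R^n.\tag{2}$$

A bound $h\ge0$ is *allowable* if there are $C,\sigma>0$ such that

$$|x(t)|\le Ce^{-\sigma t}\sup_{[-h,0]}|x|$$

for every continuous history and every measurable $d$ with values in $[0,h]$. Such delays are called *fast-varying*. The *maximum allowable delay* $D\in[0,\infty]$ is the supremum of the allowable bounds, with $D=0$ if there are none. Restricting to continuously differentiable delays with $\dot d\le\varpi$ defines $D_\varpi\ge D$. Multiplying $(A,B)$ by $a>0$ divides both margins by $a$.

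An *algebraic test* is a first-order formula over the real field, with rational coefficients, in the variables $(A,B,h)$. It is *sound* if it holds only when $h$ is allowable. Feasibility of any LMI of fixed size, with coefficients that are rational functions of $(A,B,h)$ over $\mathbb Q$, is an algebraic test.

Matrix norms are spectral norms, and rational inputs are written in binary. NEXP denotes nondeterministic exponential time.

An instance of Post's correspondence problem (PCP) is a list of $q$ pairs of words $(a_i,b_i)$. A solution is a nonempty index sequence with $a_{i_1}\cdots a_{i_l}=b_{i_1}\cdots b_{i_l}$. The following facts are known.

**Lemma 1** [13]. Solvability of PCP is undecidable for $q=5$.

**Lemma 2** [14, Sec. 5.2], [15]. Fix a nondeterministic one-tape Turing machine. From an input of length $l$, one can construct in polynomial time a PCP instance that is solvable exactly when the machine accepts. An accepting run of at most $t$ steps, with $t\ge l$, gives a solution of length $O(t^2)$.

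**Lemma 3** [16]. If a graph has adjacency matrix $W$ and clique number $r$, the maximum of $\pi^TW\pi$ over the probability simplex is $1-1/r$.

**Lemma 4** [17], [18]. The first-order theory of the real field is decidable. Moreover, $\mathrm P\ne\mathrm{EXP}$ and $\mathrm{NP}\ne\mathrm{NEXP}$.

## III. Main Results

### A. A system that measures the length of a word

Let $N_0,N_1\in\mathbb Z^{m\times m}$, and let $\mathbf e$ be the first unit vector. Define

$$k=\min\{l\ge1:\ \mathbf e^TN_{w_l}\cdots N_{w_1}\mathbf e<0\text{ for some }w\in\{0,1\}^l\},$$

with $k=\infty$ if no such word exists. Choose an integer $R\ge\max\{400,\|N_0\|,\|N_1\|\}$, and put

$$\bar N=R^{-2}(N_0+N_1),\qquad \lambda=\big(\mathbf e^T(I-\bar N)^{-1}\mathbf e\big)^{-1},$$

$$K_1=6N_0,\quad K_2=6N_1-30N_0,\quad K_3=48N_0-24N_1,\quad K_4=24N_1-24N_0.$$

With $\xi_1,\xi_2\in\mathbb R$ and $x_1,\dots,x_4\in\mathbb R^m$, consider

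$$
\begin{aligned}
\dot\xi_1&=-2\xi_1-3\lambda\mathbf e^Tu,\qquad \dot\xi_2=-6\xi_2-3\lambda\mathbf e^Tu,\\
\dot x_j&=-jx_j-R^{-1}K_ju\qquad(j=1,\dots,4),\\
y&=(\xi_1-\xi_2)\mathbf e+R^{-1}(x_1+\dots+x_4),\qquad u(t)=y(t-d(t)).
\end{aligned}\tag{3}
$$

This is a rational system (2) of dimension $4m+2$. Its matrix $A$ is diagonal and depends only on $m$.

**Theorem 3.1:** If $k=\infty$, then system (3) has $D=\infty$. If $k<\infty$, then

$$k-2\le D\le C_*k^2\log R$$

for an absolute constant $C_*$. In the latter case, some smooth periodic delay with values in $[0,C_*k^2\log R]$ produces an exponentially growing solution.

*Proof.* See the appendix.

### B. Decidability and complexity analysis

**Theorem 3.2:** For system (2) with rational data and fast-varying delay, the following hold.

(a) There is a fixed diagonal Hurwitz matrix $A$ of size 126 for which it is undecidable, given $B$, whether $D=\infty$. The finite values of $D$ are not bounded by any computable function of the input length.

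(b) For every computable sequence of sound algebraic tests in dimension 126, there is a system with $D=\infty$ on which each test certifies only a bounded set of values $h$.

(c) When the dimension is part of the input, distinguishing $D<1$ from $D=\infty$ is NEXP-hard. No polynomial-time algorithm distinguishes the two cases. Nor can $D=\infty$ be distinguished from $D<1$ by certificates of polynomial length that are checkable in polynomial time.

*Proof.* See the appendix.

### C. Slowly varying delays

The delays in Theorem 3.1 may change rapidly. A different construction covers the delay class of [2].

**Theorem 3.3:** Fix $\varpi>0$. For rational systems (2) of variable dimension $n$, it is NP-hard to distinguish the following cases:

(i) some smooth periodic delay with $0\le d\le1$ and $|\dot d|\le\varpi$ produces an unbounded solution;

(ii) the bound $2^n$ is allowable, even for fast-varying delays.

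In particular, distinguishing $D_\varpi\le1$ from $D_\varpi\ge2^n$ is NP-hard.

*Proof.* See the appendix.

### D. Distributed optimization

**Theorem 3.4:** Consider (1) on the complete graph with 378 agents, with $f_i(x)=c_ix^2/2$, $\alpha=1$ and $\beta=\gamma>0$. Let $D(\gamma)$ be its maximum allowable fast-varying delay. Given rational $c_i>0$ and rational weights, it is undecidable whether $D(\gamma)\to\infty$ as $\gamma\downarrow0$. This remains true under the promise that $D(\gamma)$ otherwise stays bounded as $\gamma\downarrow0$.

*Proof.* See the appendix.

## IV. Benefit and Application of the Results

BENEFIT: The results identify a limit on the refinement of Lyapunov–Krasovskii criteria. By Theorem 3.2(b), no sound LMI test of fixed size certifies a fixed positive fraction of the fast-varying margin on all systems with 126 states. This holds for every choice of functional and integral inequality. It does not exclude a hierarchy whose size grows with the bound $h$ being tested.

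APPLICATIONS: Lowering the consensus gains is a usual response to long delays. Theorem 3.4 shows that no general procedure can tell whether this response overcomes every fast-varying delay bound for a given weight design in (1). Exact answers therefore need further restrictions on the weights, costs or delays.

## V. Examples

Both examples are evaluated analytically. Let $r\ge1$ be an integer, let $R=r+400$, and let

$$Q=\begin{bmatrix}-1&1\\-1&1\end{bmatrix},\qquad Q^2=0.$$

**Example 1:** Take $N_0=N_1=rI+Q$. A product of length $l$ has upper-left entry $r^{l-1}(r-l)$, so $k=r+1$. System (3) has ten states, and the time constants of $A$ lie in $[1/6,1]$. For $r=10^9$, its margin is finite but at least $10^9-1$.

**Example 2:** Take $N_0=N_1=rI-Q$. The entry is now $r^{l-1}(r+l)>0$, so $D=\infty$. The matrices of the two resulting systems differ by $O(1/r)$.

## VI. Conclusions

With one fast-varying delay, finiteness of the maximum allowable delay is undecidable, and its approximation is provably intractable. Under a fixed positive derivative bound, approximation remains NP-hard. Two questions are not settled here: whether undecidability persists under a derivative bound, and whether allowability of one given bound is decidable.

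## VII. Appendix

### Proof of Theorem 3.1

Write (3) as $\dot x=Ax-Uu$, $y=Vx$, so that $B=-UV$. The norms of $U$ and $V$ are bounded by absolute constants, and $\|e^{At}\|\le e^{-t}$. With $s=e^{-t}$ and $E=\mathbf e\mathbf e^T$, the impulse response is

$$H(t)=Ve^{At}U=\lambda\phi(t)E+N(t),$$

$$\phi(t)=3(s^2-s^6),\qquad N(t)=6R^{-2}s(1-2s)^2\big((1-s)N_0+sN_1\big).$$

Direct integration over $[0,\infty)$ and the Neumann series give

$$\int\phi=1,\qquad \int N=\bar N,\qquad \int\|N\|\le\frac1{200},\qquad|\lambda^{-1}-1|\le\frac1{199}.\tag{4}$$

Steps 1–3 prove stability, and Steps 4–6 prove instability.

**Step 1: reduction to a scalar loop.** Fix a finite $h$ with $0\le h\le k-2$ and a delay with values in $[0,h]$. Extend signals, kernels and the delay by zero to negative times, and write $(\Delta y)(t)=y(t-d(t))$. Then

$$y=g-H*\Delta y,\tag{5}$$

where $g$ accounts for the initial history and satisfies $|g(t)|\le C_he^{-t}\sup_{[-h,0]}|x|$. Signal norms are suprema over an arbitrary interval $[0,t_*]$. Constants do not depend on $t_*$ or $d$.

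Put $\eta=\mathbf e^Ty$, $\psi=\phi*\Delta\eta$ and $\mathcal Ny=N*\Delta y$. Since $\|\mathcal N\|\le1/200$,

$$y=(I+\mathcal N)^{-1}(g-\lambda\mathbf e\psi),\qquad \eta=g_1-\lambda\psi-\mathcal E\psi,\tag{6}$$

where

$$g_1=\mathbf e^T(I+\mathcal N)^{-1}g,\qquad \mathcal E\psi=\lambda\sum_{l\ge1}\mathbf e^T(-\mathcal N)^l(\mathbf e\psi).$$

Up to sign, the $l$th term integrates an earlier value of $\psi$ against the kernel $\mathbf e^TN(\tau_1)\cdots N(\tau_l)\mathbf e$.

Each $N(\tau)$ is a nonnegative combination of $N_0$ and $N_1$. Hence this kernel is nonnegative for $l<k$, and its $L_1$ norm is then $\mathbf e^T\bar N^l\mathbf e$. For $l\ge k$, its norm exceeds that number by at most $2\cdot200^{-l}$. The definition of $\lambda$ now gives

$$\|\mathcal E\|\le1-\lambda+b,\qquad b=3\cdot200^{-k},\tag{7}$$

with $b=0$ when $k=\infty$.

**Step 2: a bounded delay forces cancellation.** Define

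$$\phi_2(t,t')=\int\phi(t-\tau)\,\phi(\tau-d(\tau)-t')\,d\tau .$$

Both $\phi(t-\cdot)$ and $\phi_2(t,\cdot)$ are probability densities on $\mathbb R$. Substitute (6) into $\psi=\phi*\Delta\eta$, and add the unsubstituted identity. This yields

$$2\psi(t)=\int\big[\phi(t-t')-\lambda\phi_2(t,t')\big](\Delta\eta)(t')\,dt'+\big(\phi*\Delta(g_1-\mathcal E\psi)\big)(t).\tag{8}$$

Let $t'\in[t-h-3,t-h-2]$ and $\tau\in[t-1,t]$. Then $t-t'$ and $\tau-d(\tau)-t'$ both lie in $[1,h+3]$. We have $\phi(t)\ge2.9e^{-2t}$ for $t\ge1$, and $\int_0^1\phi\ge0.79$. On this unit interval of $t'$, both terms in the bracket are therefore at least

$$c=2e^{-2h-6}.$$

Thus the bracket has $L_1$ norm at most $1+\lambda-2c$. Using $\|\psi\|\le\|\eta\|$ and (6)–(8), we obtain

$$\|\psi\|\le(1-c+b/2)\|\eta\|+\tfrac12\|g_1\|,\qquad \|\eta\|\le(1+b)\|\psi\|+\|g_1\|.$$

The assumption $h\le k-2$ implies $b\le c/2$, because $3e^2\le(200/e^2)^k$. Hence $(1+b)(1-c+b/2)\le1-c/4$. Together with (6), this proves that every solution of (5), for any bounded $g$, satisfies

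$$\|y\|\le C_h'\|g\|.\tag{9}$$

**Step 3: exponential decay.** For $0<\sigma<1$, the signal $y_\sigma=e^{\sigma t}y$ satisfies (5) with forcing $e^{\sigma t}g+g_2$, where

$$\|g_2\|\le\|y_\sigma\|\int_0^\infty\|H(\tau)\|\big(e^{\sigma(\tau+h)}-1\big)\,d\tau.$$

Choose $\sigma$ so that the integral is at most $1/(2C_h')$. Then (9) gives $\|y_\sigma\|\le2C_h'\|e^{\sigma t}g\|$. Thus $y$, and hence $x$, decays exponentially, uniformly in $d$. This proves the lower bound and the case $k=\infty$.

**Step 4: isolating a negative word.** Assume $k<\infty$. From here on, $C$ denotes absolute constants. Set

$$\bar H=\int H=\lambda E+\bar N,\quad p=(I-\bar N)^{-1}\mathbf e,\quad \ell=(I-\bar N^T)^{-1}\mathbf e,\quad \Pi=\frac{p\ell^T}{\ell^Tp}.$$

Then $\bar Hp=p$, $\ell^T\bar H=\ell^T$ and $\ell^TEp=\lambda^{-2}$. Both $p$ and $\ell$ are within $1/199$ of $\mathbf e$, so $\|\bar H-\Pi\|\le1/2$. Consequently,

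$$\|\bar H^J-\Pi\|=\|(\bar H-\Pi)^J\|\le2^{-J}\qquad(J\ge1).\tag{10}$$

The polynomial $P(s)=H(-\ln s)/s$ satisfies $\|P\|\le2$ and $\|P'\|\le C$ on $[0,1]$. Moreover,

$$P(0)=6R^{-2}N_0,\qquad P(1)=6R^{-2}N_1,\qquad P(1/2)=\tfrac{45}{32}\lambda E.$$

Take a word $w$ attaining $k$. Put $r=k+2$ and $(s_1,\dots,s_r)=(\frac12,w_1,\dots,w_k,\frac12)$. The negative entry is an integer, so

$$\ell^TP(s_r)\cdots P(s_1)p\le-R^{-2k}.$$

Choose intervals $S_i\subset[0,1]$ of length $\rho$ containing $s_i$, and define

$$I_i=\{\tau\ge0:e^{-\tau}\in S_i\},\qquad G_i=\int_{I_i}H=\int_{S_i}P,\qquad G=G_r\cdots G_1.$$

Telescoping gives $\|\rho^{-r}G-P(s_r)\cdots P(s_1)\|\le Cr2^r\rho$. Take $\rho=R^{-C_1k}$ with a sufficiently large absolute constant $C_1$. Then $\|G\|\le1$ and

$$\varepsilon:=-\frac{2\ell^TGp}{\ell^Tp}\ge R^{-Ck^2}.\tag{11}$$

**Step 5: the delay.** Divide time into stages $(t_{j-1},t_j]$, where $t_j=jT$. During stage $j$, the delay can read either $y(t_{j-1})$ or $y(t_{j-2})$, by taking $d(t)=t-t_{j-1}$ or $d(t)=t-t_{j-2}$. In both cases $d\le2T$.

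Suppose $u(t_j-\tau)$ equals one such sample $Y'$ for $\tau$ in a set $I$, and equals a sample $Y$ otherwise. We have

$$x(t_j)=e^{AT}x(t_{j-1})-\int_0^Te^{A\tau}Uu(t_j-\tau)\,d\tau.$$

This is a linear map of $(x(t_{j-1}),x(t_{j-2}))$ with norm at most $C$. It differs by at most $Ce^{-T}$ from its limit as $T\to\infty$. In that limit,

$$y(t_j)=-\bar HY-\Big(\int_IH\Big)(Y'-Y).\tag{12}$$

One cycle consists of the following $2r+J+1$ stages.

- Stage 1 reads $Y_0'=y(0)$ and produces $Y_0$.
- For $1\le i\le r$, stage $2i$ reads $Y'_{i-1}$ on $I_i$ and $Y_{i-1}$ elsewhere. It produces $Y_i'$.
- For $1\le i<r$, stage $2i+1$ reads $Y_{i-1}$ and produces $Y_i$.
- Each of the last $J+1$ stages reads the immediately preceding sample.

Every stage uses only the last two samples, and none reads a time before the cycle began. The cycle therefore acts on $x(0)$ through a matrix $\Phi_T$.

In the limit, (12) gives $Y_i=-\bar HY_{i-1}$ and $Y_i'-Y_i=-G_i(Y_{i-1}'-Y_{i-1})$, where the first identity also defines $Y_r$. Since $Y_0=-\bar Hy(0)$,

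$$Y_r'=(-1)^{r+1}Zy(0),\qquad Z=\bar H^{r+1}-G(I+\bar H).$$

It follows that $\Phi_\infty=\pm A^{-1}U\bar H^JZV$. Let $\Phi_0$ be the same expression with $\Pi$ in place of $\bar H^J$. It has rank one and norm at most $C$. Since $VA^{-1}U=-\bar H$, its nonzero eigenvalue $\mu$ satisfies

$$|\mu|=\frac{\ell^TZp}{\ell^Tp}=1+\varepsilon.$$

**Step 6: finite stages and smoothing.** By (10) and telescoping over the stages,

$$\|\Phi_T-\Phi_0\|\le C2^{-J}+C^{2r+J+1}e^{-T}.\tag{13}$$

On the circle $|z-\mu|=\varepsilon/2$, the resolvent

$$(zI-\Phi_0)^{-1}=z^{-1}\Big(I+\frac{\Phi_0}{z-\mu}\Big)$$

has norm at most $1+C/\varepsilon$. By (11), we can choose first $J$ and then $T$, both $O(k^2\log R)$, so that (13) is below $(1+C/\varepsilon)^{-1}$. No eigenvalue then crosses the circle along the segment from $\Phi_0$ to $\Phi_T$. Hence $\Phi_T$ has an eigenvalue of modulus greater than one. Repeating the cycle gives exponential growth.

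Finally, multiply $d$ by a smooth periodic cutoff with values in $[0,1]$. Choose it to vanish near the jumps and cycle endpoints, and to equal one outside a set of small measure. The new delay is smooth, is bounded by $2T$, and still reads only the current cycle. By Gronwall's inequality, its cycle matrix tends to $\Phi_T$ as that measure tends to zero. The unstable eigenvalue therefore persists. ∎

### Proof of Theorem 3.2

Take a PCP instance with $q$ pairs. Encode its alphabet by fixed-length words over $\{1,2\}$, and read words as integers in base three. This representation is injective.

If the current concatenations have values $(X,Y)$, appending pair $i$ acts by an integer affine map. It therefore acts by an integer matrix $T_i$ on $(1,X,Y,X^2,XY,Y^2)$.

Use $q$ blocks of six coordinates and one extra coordinate, so that $m=6q+1$. Define the following data.

- The initial vector $v_0$ has $(1,0,0,0,0,0)$ in block 1, zero in the other blocks, and extra coordinate 1.
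- The matrix $N_0$ shifts the blocks cyclically and preserves the extra coordinate.
- The matrix $N_1$ applies $T_i$ in block $i$ and erases the extra coordinate.
- The functional $v_1^T$ reads $X^2-2XY+Y^2-1$ linearly from each block, sums these values, and adds twice the extra coordinate.

A binary word containing no 1 has value 1. Any other word selects a nonempty index sequence and has value $(X-Y)^2-1$. This is negative exactly when the sequence is a solution. If $k'$ is the length of a shortest solution, then $k'\le k\le qk'$.

Since $v_1^Tv_0=1$, the vector $v_0$ and a rational basis of $\ker v_1^T$ form a basis in which both $v_0$ and $v_1$ become $\mathbf e$. Multiplying the transformed matrices by a positive common denominator preserves all signs. Thus (3) is constructed in polynomial time. It has $24q+6$ states, and $\log R$ is polynomial in the input length.

By Theorem 3.1, $D=\infty$ for unsolvable instances. For solvable instances,

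$$k'-2\le D\le C_*q^2k'^2\log R.\tag{14}$$

(a) Take $q=5$ and apply Lemma 1. A computable bound on the finite margins would bound $k'$ through (14), so exhaustive search would decide PCP.

(b) For a given system and test, Lemma 4 decides whether the test holds for arbitrarily large $h$. By soundness, a positive answer implies $D=\infty$. Suppose every system with $D=\infty$ had such a test in the sequence. Searching in parallel for that test and for a PCP solution would then contradict Lemma 1.

(c) Apply Lemma 2 to a machine for any language in NEXP. Rejected inputs give $D=\infty$. By (14), accepted inputs of length $l$ give $D<2^{p(l)}$ for a fixed integer polynomial $p$. Multiplying $(A,B)$ by $2^{p(l)}$ takes polynomial time and proves hardness.

A polynomial-time algorithm would imply $\mathrm P=\mathrm{EXP}$. The stated certificates would imply $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{EXP}$. Taking complements would give $\mathrm{NEXP}\subseteq\mathrm{EXP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$. Both conclusions contradict Lemma 4. ∎

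### Proof of Theorem 3.3

We reduce from the NP-complete problem of deciding whether a graph with $q$ vertices has a clique of size $r$, where $2\le r\le q$. Put

$$\kappa=1-\frac1{2r}-\frac1{2(r-1)},\qquad g=\frac1{2q^2}.$$

By Lemma 3, the maximum of $\pi^TW\pi$ on the simplex is at least $\kappa+g$ if the clique exists, and at most $\kappa-g$ otherwise.

Below, $C$ denotes constants of size at most $2^{\operatorname{poly}(q)}$, independent of parameters not yet chosen. The parameters $\Gamma,T,\mu,h$ depend only on $q$ and have polynomial bit length.

**Step 1: an auxiliary control problem.** Let $p:\mathbb C\to\mathbb C^q$ be the polynomial of degree less than $q$ that maps the $q$th roots of unity to the $q$ unit vectors. For a complex input with $|\delta(t)|\le1$, define

$$\dot v=\delta-v,\qquad \dot\pi=\nu(p(v)-\pi),\qquad \Theta=\pi^TW\pi+\Gamma(v^q-1)-\kappa,$$

where $v(0)=0$ and $\pi(0)$ lies in the simplex. Then $|v|\le1$. Put $\epsilon=1-\operatorname{Re}v^q\in[0,2]$, and let $F$ denote convolution with $\nu e^{-\nu t}$.

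Suppose there is no clique of size $r$. Factoring $v^q-1$ shows that $v$ is within $2^q|v^q-1|\le2^q\sqrt{2\epsilon}$ of a root of unity. By convexity, $\pi$ is within $CF\sqrt\epsilon$ of the simplex. For a sufficiently large integer $\Gamma$, independent of $\nu$, Young's inequality gives

$$\operatorname{Re}\pi^TW\pi\le\kappa-g+CF\sqrt\epsilon\le\kappa-g/2+\Gamma F\epsilon.$$

Since $F\epsilon-\epsilon=-\nu^{-1}(F\epsilon)'$, every input satisfies

$$\int_s^t\operatorname{Re}\Theta\le-\tfrac g2(t-s)+2\Gamma/\nu\qquad(t\ge s\ge0).\tag{15}$$

Suppose instead that the clique exists. Let $\pi(0)=\pi^*$ be uniform on it. Choose $\delta=e^{-\mathrm i\vartheta}$, where $\vartheta$ is smooth and periodic, $0\le\vartheta\le2\pi$ and $|\dot\vartheta|\le7$. Let $\delta$ visit the roots assigned to the clique in turn, staying at each for time $T-1$ and using unit time for each transition.

After a transition, $v$ approaches the current root at unit exponential rate. Over each period, therefore, $\int\epsilon\le C$ and $|\int(p(v)-\pi^*)|\le C$. Integration by parts gives $|\pi-\pi^*|\le C(1/T+\nu T)$. Taking $\nu=T^{-2}$ and $T$ sufficiently large yields

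$$\int_s^t\operatorname{Re}\Theta\ge\tfrac g2(t-s)-C.\tag{16}$$

Round the coefficients of $p$ to Gaussian rationals of polynomial bit length, changing $\Theta$ uniformly by at most $g/4$. Then (15) and (16) hold with $g/4$ in place of $g/2$.

**Step 2: linear realization.** We use a finite Carleman linearization. Give $v$ weight 1 and each $\pi_a$ weight $q$. Let $\zeta$ list the $O(q^2)$ nonconstant monomials of weight at most $2q$. Differentiating a monomial gives a negative constant multiple of it, plus terms of smaller weight. Hence

$$\dot\zeta=A_0\zeta+a_0+\delta(B_0\zeta+b_0),\qquad\Theta=c^T\zeta+c_0.$$

The matrix $A_0+\delta B_0$ is triangular, with constant diagonal entries at most $-\nu$. Its transition matrix is therefore bounded by $Ce^{-\nu(t-s)/2}$ for every input.

For $X=(Z,y)$ and $\delta(t)=e^{-\mathrm i\omega d(t)}$, consider

$$
\begin{aligned}
\dot Z&=A_0Z+a_0y+\delta(t)\big[B_0Z(t-d(t))+b_0y(t-d(t))\big],\\
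\dot y&=\mu(c^TZ+c_0y).
\end{aligned}
$$

The variable $x=e^{\mathrm i\omega t}X$ satisfies a system (2) with constant complex matrices. Its real and imaginary parts give a rational system of dimension $n=O(q^2)$.

Let $d\le h\le1$ and $\tilde Z=Z-\zeta y$. Then

$$\dot{\tilde Z}=(A_0+\delta B_0)\tilde Z+f,\qquad\dot y=\mu\Theta y+\mu c^T\tilde Z,\tag{17}$$

where $|f(t)|\le C(\mu+h)\sup_{[t-2h,t]}|X|$ for $t\ge h$. For a constant history of $X$, extended constantly to the left, this bound holds for all $t\ge0$. No constant depends on $\omega$.

**Step 3: the two cases.** Without a clique, use supremum norms on $[h,t_*]$ with weight $e^{\mu gt/8}$. For small $\mu$, variation of constants in (17), together with (15), gives

$$\|\tilde Z\|\le C_0+C(\mu+h)(\|\tilde Z\|+\|y\|),\qquad\|y\|\le C_0+C\|\tilde Z\|.\tag{18}$$

Here $C_0$ is proportional to the norm of the history and is independent of $t_*$ and $d$. Choose $\mu=h=2^{-\operatorname{poly}(q)}$ small enough to absorb the terms on the right. Then $h$ is allowable for every $\omega$.

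With a clique, take $d=\vartheta/\omega\le h$ and the constant history $X=(\zeta(0),1)$. Suppose the solution were bounded. By (16),

$$y(t)=-\mu\int_t^\infty\exp\Big(-\mu\int_t^s\Theta\Big)c^T\tilde Z(s)\,ds.$$

Since $\tilde Z(0)=0$, inequalities (18) would hold on $[0,\infty)$ with unweighted norms and $C_0=0$. For the same small $\mu$ and $h$, this forces $y\equiv0$, contradicting $y(0)=1$.

Finally, choose an integer $\omega\ge7\max\{1/\varpi,2^n/h\}$ of polynomial bit length. The destabilizing delay satisfies $d\le h2^{-n}$ and $|\dot d|\le\varpi$. Multiplying $(A,B)$ by $h2^{-n}$ rescales time without changing $\dot d$, and gives cases (i) and (ii). ∎

### Proof of Theorem 3.4

Start from the 126-state system $(A,B)$ associated with a five-pair PCP instance. Define

$$S=\tfrac12(\mathbf 1\mathbf 1^T-I_3),\qquad A'=I_3\otimes A,\qquad B'=S\otimes B,\qquad M=-(A'+B').$$

The matrix $A'$ is diagonal, and $B'$ has zero diagonal. An orthogonal change of coordinates splits $(A',B')$ into $(A,B)$ and two copies of $(A,-B/2)$.

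Let $R\to\infty$ with $N_0,N_1$ fixed. The matrices $-(A+B)$ and $-(A-B/2)$ tend to direct sums of a positive diagonal matrix and, respectively,

$$\begin{bmatrix}5&-3\\3&3\end{bmatrix},\qquad\begin{bmatrix}1/2&3/2\\-3/2&15/2\end{bmatrix}.$$

Both have positive definite symmetric part, and the first has positive row sums. We can therefore increase $R$ until $M+M^T\succ0$ and $M\mathbf 1>0$. Set

$$c_i=(M\mathbf 1)_i,\qquad w_a^i=-A'_{ii}/c_i,\qquad w_n^{ij}=-B'_{ij}/c_i.$$

Each agent's weights sum to one. Writing $x_d=x(t-d(t))$, algorithm (1) becomes

$$\dot x=A'x+B'x_d-z-\gamma Lx_d,\qquad\dot z=\gamma Lx_d,\qquad\mathbf 1^Tz=0,\tag{19}$$

where $L=\Lambda I-\mathbf 1\mathbf 1^T$ and $\Lambda=378$.

Suppose the PCP instance is solvable, and use the periodic delay of Theorem 3.1. It reads only the current cycle, so (19) has a finite-dimensional cycle matrix that is continuous in $\gamma$. At $\gamma=0$, the invariant subspace $z=0$ contains an unstable mode. Instability persists for all small $\gamma$, so $D(\gamma)$ stays bounded as $\gamma\downarrow0$.

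Suppose the instance is unsolvable, and fix $h$. This bound is allowable for $(A,B)$ by Theorem 3.1. It is also allowable for $(A,-B/2)$: the inequality $\frac12\int\|H\|<1$ gives (9) directly, and Step 3 of that proof applies. Hence it is allowable for $(A',B')$.

Put $\tilde x=x+M^{-1}z$. For $t\ge h$, equation (19) gives

$$\dot{\tilde x}=A'\tilde x+B'\tilde x_d+f_1,\qquad \dot z=-\gamma LM^{-1}z+\gamma L\tilde x_d+\gamma f_2,$$

with $|f_1|+|f_2|\le C\gamma\sup_{[t-2h,t]}(|\tilde x|+|z|)$. Here $C$ depends on the instance and on $h$.

The matrix $-LM^{-1}$ is Hurwitz on $\mathbf 1^\perp$, because $z^TLM^{-1}z=\Lambda z^TM^{-1}z>0$ for nonzero $z$ in that subspace. Use supremum norms on $[h,t_*]$ with weight $e^{a\gamma t}$, for a sufficiently small fixed $a>0$. Variation of constants gives

$$\|\tilde x\|\le C_0+C\gamma(\|\tilde x\|+\|z\|),\qquad \|z\|\le C_0+C\|\tilde x\|+C\gamma(\|\tilde x\|+\|z\|),$$

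where $C_0$ is proportional to the norm of the history. For small $\gamma$, both norms are bounded independently of $t_*$ and $d$. Thus $h$ is allowable for (19). Since $h$ was arbitrary, $D(\gamma)\to\infty$. Lemma 1 completes the proof. ∎
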